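\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\bg}{\bar\gamma}

\title{A Short Proof of Convergence of Average-Reward Q-Learning\\
in Weakly Communicating Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

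\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wan, Yu, and
Sutton that asynchronous Q-learning based on relative value iteration (RVI)
converges almost surely in weakly communicating Markov decision processes. The
assumptions and conclusions are unchanged. We observe that a damped form of the
RVI mapping is nonexpansive in an explicit norm. An exponential average over the
past then shows that the Bellman residual is negligible compared with the running
maximum of the iterates. This one estimate yields both boundedness and
convergence. The proof uses no theory of differential equations and no theorem on
stochastic approximation. It also covers the abstract RVI algorithm from which
those authors derive their convergence results for options.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about reinforcement learning in finite Markov decision processes
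(MDPs) when performance is measured by the long-run reward per step. We consider
RVI Q-learning, a model-free counterpart of relative value iteration (RVI). It
was introduced by \citet{ABB01} and extended by \citet{WNS21} to include
Differential Q-learning. At each step it updates some of its state-action values
from sampled transitions, subtracting an estimate of the optimal reward rate from
each observed reward.

\citet{WYS24} proved that this algorithm converges almost surely in every weakly
communicating MDP. Their proof has two layers. The first is a general theorem on
the boundedness and convergence of asynchronous stochastic approximation (SA),
proved in a separate paper \citep{YWS23,YWS24} by extending the methods of
\citet{Bor98,Bor00} and \citet{BoM00}. The second is a stability analysis of the
associated ordinary differential equation (ODE) and of its scaling limit.
Following \citet{ABB01}, this analysis passes through an auxiliary ODE, to which
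a convergence theorem of \citet{BoS97} applies. The later extension to
semi-Markov decision processes \citep{YWS25} rests on the same SA theory.

A different line of work uses fixed-point iterations for nonexpansive mappings.
In this way \citet{BrC24} obtain convergence and error bounds for synchronous RVI
Q-learning, and \citet{KCSB26} obtain faster rates for the synchronous algorithm
in weakly communicating MDPs. Both replace the estimate of the reward rate by its
true value. With synchronous updates, this changes each iterate only by a
constant vector. With asynchronous updates it does not, so the reduction is
unavailable. \citet{CCSW26} do obtain asynchronous rates, but for a modified
algorithm under a reachability condition. To our knowledge, the two-layer proof
is the only existing proof of the theorem in its full generality.

Our contribution is a direct proof of that theorem. Let $Q_n$ be the iterates,
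$h(q)$ the expected update direction at $q$, and
$m_n=1+\max_{k\le n}\|Q_k\|$. The proof establishes two relations:
\begin{equation}\label{eq:plan}
 \|h(Q_n)\|=o(m_n)\quad\text{a.s.},\qquad\qquad
 \|q\|\le C\,(1+\|h(q)\|)\quad\text{for all }q.
\end{equation}
Together they force $m_n$ to be bounded, and the first then says that
$h(Q_n)\to\zero$. The second relation is a quick consequence of weak
communication. The first rests on two observations. One is that
$q\mapsto q+\theta h(q)$, \emph{with the estimate of the reward rate left in}, is
nonexpansive for a suitable $\theta>0$ and a suitable norm
(Lemma~\ref{lem:norm}). The other is that for such a mapping, averaging over the
past bounds $\limsup_n\|h(Q_n)\|/m_n$ by a strictly smaller number unless it is
zero (Lemma~\ref{lem:residual}).

Neither layer of the earlier proof is needed. Beyond elementary analysis, we use
only the almost sure convergence of $L^2$-bounded martingales. The arguments that
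we adapt from earlier work are proved in full and credited in
Remarks~\ref{rem:credit1} and~\ref{rem:credit2}.

Section~\ref{sec:background} fixes the MDP notation, and
Section~\ref{sec:main} states the algorithm and the theorem.
Section~\ref{sec:mapping} proves two properties of $h$, from which
Section~\ref{sec:proof} derives convergence. Section~\ref{sec:conclusion}
discusses the scope of the method.

\section{Background}\label{sec:background}

\subsection{Average-Reward Weakly Communicating MDPs}

An MDP has a finite state set $\cS$ and a finite action set $\cA$. Taking action
$a$ in state $s$ produces a next state and a reward with joint law
$p(\cdot,\cdot\mid s,a)$. Rewards have finite variance; in particular, they may
range over a finite set. We write $p^a_{ss'}$ for the probability of moving to
$s'$ and $r(s,a)$ for the expected reward. A policy $\pi$, possibly randomized
and history-dependent, generates a process $(S_k,A_k,R_{k+1})_{k\ge0}$. Its
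\emph{reward rate} from $s$ is
\[
 \liminf_{n\to\infty}\frac1n\sum_{k=1}^n\E_\pi[R_k\mid S_0=s].
\]
The supremum over policies is $r_*(s)$, and a policy that attains it from every
state is \emph{optimal}.

A set of states is \emph{closed} if no action can lead out of it. The MDP is
\emph{weakly communicating} if it has a closed set $\cS^o$ with two properties:
any state of $\cS^o$ can be reached from any other with positive probability
under some policy, and the states outside $\cS^o$ are transient under every
policy. In such an MDP $r_*(s)$ is a constant $r_*$ \citep[Chap.~8]{Put94}, a
fact that our proof also recovers.

\subsection{The Optimality Equation}

Let $\cI=\cS\times\cA$ and $d=|\cI|$, and let $\zero,\one\in\R^d$ be the vectors
of zeros and of ones. Define
\[
 g(q)(s,a)=\sum_{s'}p^a_{ss'}\max_{a'}q(s',a'),\qquad q\in\R^d.
\]
For all $x,y\in\R^d$, $c\in\R$, and $\lambda\ge0$,
\begin{equation}\label{eq:g}
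 \|g(x)-g(y)\|_\infty\le\|x-y\|_\infty,\qquad
 g(x+c\one)=g(x)+c\one,\qquad g(\lambda x)=\lambda g(x).
\end{equation}
The \emph{optimality equation}, in the unknowns $(\bar r,q)\in\R\times\R^d$, is
\begin{equation}\label{eq:oe}
 q=r-\bar r\one+g(q).
\end{equation}
A policy $\pi:\cS\to\cA$ is \emph{greedy} for $q$ if $\pi(s)$ maximizes
$q(s,\cdot)$ for every $s$. We recall the standard verification argument.

\begin{lemma}\label{lem:verify}
If $(\bar r,q)$ solves \eqref{eq:oe}, then $r_*(s)=\bar r$ for all $s$, and every
policy greedy for $q$ is optimal.
\end{lemma}

\begin{proof}
Let $v(s)=\max_aq(s,a)$. For any policy and initial state,
\[
 \E[R_{k+1}-\bar r+v(S_{k+1})]=\E[q(S_k,A_k)]\le\E[v(S_k)],
\]
with equality if the policy is greedy. Sum over $k<n$, divide by $n$, and let
$n\to\infty$.
\end{proof}

\section{Convergence of RVI Q-Learning}\label{sec:main}

\subsection{Algorithmic Framework}

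Fix $Q_0\in\R^d$, deterministic step sizes $\alpha_n>0$, and a function
$f:\R^d\to\R$. At step $n\ge0$, a nonempty random set $Y_n\subset\cI$ is chosen.
Let $\cF_n$ be the $\sigma$-field of the history up to and including this choice.
For each $(s,a)\in Y_n$, the algorithm receives a sample
$(S^{sa}_{n+1},R^{sa}_{n+1})$ whose conditional law given $\cF_n$ is
$p(\cdot,\cdot\mid s,a)$, and sets
\begin{equation}\label{eq:alg}
 Q_{n+1}(s,a)=Q_n(s,a)+\alpha_{\nu_n(s,a)}
 \Big(R^{sa}_{n+1}-f(Q_n)+\max_{a'}Q_n(S^{sa}_{n+1},a')-Q_n(s,a)\Big).
\end{equation}
Here $\nu_n(i)$ is the number of $k\in\{0,\dots,n\}$ with $i\in Y_k$. Components
outside $Y_n$ keep their values.

The following are Assumptions 3.1--3.3 of \citet{WYS24}.

\begin{assumption}[the function $f$]\label{as:f}\leavevmode
\begin{enumerate}
\item $f$ is Lipschitz continuous.
\item For some $u>0$, $f(x+c\one)=f(x)+cu$ for all $x\in\R^d$ and $c\in\R$.
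\item $f(\lambda x)-f(\zero)=\lambda(f(x)-f(\zero))$ for all $x\in\R^d$ and
$\lambda\ge0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[step sizes]\label{as:step}\leavevmode
\begin{enumerate}
\item $\sum_n\alpha_n=\infty$, $\sum_n\alpha_n^2<\infty$, and $\{\alpha_n\}$ is
eventually nonincreasing.
\item For each $x\in(0,1)$, $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$,
and $\sum_{k=0}^{\lfloor yn\rfloor}\alpha_k\big/\sum_{k=0}^n\alpha_k\to1$
uniformly in $y\in[x,1]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[asynchrony]\label{as:async}\leavevmode
\begin{enumerate}
\item For some constant $\Delta>0$, $\liminf_n\nu_n(i)/n\ge\Delta$ a.s.\ for all
$i\in\cI$.
\item Let $N(n,x)=\min\{m>n:\sum_{k=n}^m\alpha_k\ge x\}$. For all $x>0$ and
$i,j\in\cI$, the ratio
\[
 \sum_{k=\nu_n(i)}^{\nu_{N(n,x)}(i)}\alpha_k\ \bigg/
 \sum_{k=\nu_n(j)}^{\nu_{N(n,x)}(j)}\alpha_k
\]
has a limit a.s.\ as $n\to\infty$.
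\end{enumerate}
\end{assumption}

\subsection{Main Result}

The target set of the algorithm is
\[
 \cQ_\infty=\{q\in\R^d:\ (r_*,q)\text{ solves \eqref{eq:oe} and }f(q)=r_*\}.
\]

\begin{theorem}[{\citealp[Theorem 3.2]{WYS24}}]\label{thm:main}
Let the MDP be weakly communicating, and let
Assumptions~\ref{as:f}--\ref{as:async} hold. Then the iterates \eqref{eq:alg}
almost surely have the following properties.
\begin{enumerate}
\item $\{Q_n\}$ is bounded and converges to a compact connected subset of
$\cQ_\infty$, which may depend on the sample path. Moreover, $f(Q_n)\to r_*$.
\item From some $n$ on, every policy greedy for $Q_n$ is optimal.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:proof}. We first deduce part (ii) from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
A policy that is greedy for infinitely many $Q_n$ is greedy for a limit point of
$\{Q_n\}$. By part (i) and Lemma~\ref{lem:verify}, it is optimal. Thus each of
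the finitely many nonoptimal policies $\pi:\cS\to\cA$ is greedy only finitely
often.
\end{proof}

\section{Properties of the RVI Mapping}\label{sec:mapping}

The expected update direction in \eqref{eq:alg} is
\begin{equation}\label{eq:h}
 h(q)=r-f(q)\one+g(q)-q.
\end{equation}
This section proves the two facts about $h$ that we need.
Assumption~\ref{as:f} is in force, and $\spn z=\max_iz(i)-\min_iz(i)$ denotes the
span seminorm.

\begin{lemma}[nonexpansiveness]\label{lem:norm}
Let $\theta=1/(1+u)$. There is a norm on $\R^d$ in which
$q\mapsto q+\theta h(q)$ is nonexpansive.
\end{lemma}

\begin{proof}
The mapping equals $\theta G$, where $G(q)=r-f(q)\one+g(q)+uq$. Let $L>0$ be a
Lipschitz constant of $G$ for $\|\cdot\|_\infty$. Fix $i_0\in\cI$ and set
\[
 \|z\|=\max\big\{|z(i_0)|,\ (L/u)\spn z\big\}.
\]
This is a norm, since the two seminorms vanish together only at $\zero$. Let
$z=x-y$. Because $\spn z=2\min_c\|z-c\one\|_\infty$, the first two properties in
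\eqref{eq:g} give $\spn{g(x)-g(y)}\le\spn z$. The span ignores multiples of
$\one$, so
\[
 \spn{G(x)-G(y)}\le(1+u)\spn z.
\]
Next, $G(y+c\one)=G(y)+c\one$ by \eqref{eq:g} and Assumption~\ref{as:f}(ii).
Taking $c=z(i_0)$ gives
\[
 |G(x)(i_0)-G(y)(i_0)|\le|c|+\|G(x)-G(y+c\one)\|_\infty
 \le|z(i_0)|+L\spn z\le(1+u)\|z\|.
\]
Hence $\|G(x)-G(y)\|\le(1+u)\|x-y\|$.
\end{proof}

\begin{lemma}[growth]\label{lem:growth}
If the MDP is weakly communicating, then for any norm there is a constant $C$
such that $\|q\|\le C(1+\|h(q)\|)$ for all $q\in\R^d$.
\end{lemma}

\begin{proof}
The function $h_0(q)=h(q)-h(\zero)$ is continuous and positively homogeneous. It
suffices to show that it vanishes only at $\zero$, for then
$\|h_0(q)\|\ge\beta\|q\|$ with $\beta=\min_{\|z\|=1}\|h_0(z)\|>0$.

Suppose $h_0(q)=\zero$, that is, $g(q)-q=b\one$ with $b=f(q)-f(\zero)$. Every
entry of $g(q)$ is an average of entries of $q$. Looking at a largest and a
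smallest entry of $q$, we get $b\le0\le b$. Thus, with $v(s)=\max_aq(s,a)$,
\[
 \sum_{s'}p^a_{ss'}v(s')=q(s,a)\le v(s),
\]
with equality for greedy actions. So the set of minimizers of $v$ is closed, and
a greedy policy cannot leave the set of maximizers. Each set therefore contains a
state that is recurrent under this policy, and so each meets $\cS^o$. A closed
set that meets $\cS^o$ contains $\cS^o$. Hence some maximizer is a minimizer, $v$
is a constant $c$, and $q=c\one$. Finally, $0=b=cu$ gives $q=\zero$.
\end{proof}

\begin{remark}\label{rem:credit1}
Nonexpansiveness of the RVI mapping in the span seminorm is well known
\citep[see][]{ABB01,KCSB26}, and weighting the blocks of a triangular system is a
familiar device in contraction analysis \citep{LoS98}. We have not seen the two
combined as in Lemma~\ref{lem:norm}. The use of minimizers and maximizers in
Lemma~\ref{lem:growth}, and of homogeneity, follows the proofs of Lemma~5.1 and
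Theorem~5.1 of \citet{WYS24}.
\end{remark}

\section{Convergence Proof (Theorem~\ref{thm:main}(i))}\label{sec:proof}

We first prove convergence for any function $h$ with the two properties just
established. We then specialize the result to RVI Q-learning.

\subsection{An Abstract Algorithm and Its Convergence}

Let $\gamma_n(i)=\alpha_{\nu_n(i)}$ if $i\in Y_n$, and $\gamma_n(i)=0$ otherwise.
With $\Gamma_n$ the diagonal matrix of these numbers, consider
\begin{equation}\label{eq:sa}
 Q_{n+1}=Q_n+\Gamma_n\big(h(Q_n)+M_{n+1}+\epsilon_{n+1}\big).
\end{equation}

\begin{assumption}[the function $h$]\label{as:h}
For some norm $\|\cdot\|$ on $\R^d$ and constants $\theta,C>0$:
\begin{enumerate}
\item $F(q)=q+\theta h(q)$ is nonexpansive (so $h$ is Lipschitz continuous);
\item $\|q\|\le C(1+\|h(q)\|)$ for all $q$.
\end{enumerate}
\end{assumption}

\begin{assumption}[noise]\label{as:noise}
The sequences $Q_n,Y_n,M_n$ are adapted to a filtration $\{\cF_n\}$, and:
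\begin{enumerate}
\item $M_{n+1}$ is integrable, $\E[M_{n+1}\mid\cF_n]=\zero$, and
$\E[\|M_{n+1}\|^2\mid\cF_n]\le K(1+\|Q_n\|^2)$ for a constant $K$;
\item $\|\epsilon_{n+1}\|/(1+\|Q_n\|)\to0$ a.s.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:abstract}
Under Assumptions~\ref{as:step}, \ref{as:async}, \ref{as:h}, and~\ref{as:noise},
almost surely the sequence \eqref{eq:sa} is bounded, $h(Q_n)\to\zero$, and the
set of limit points of $\{Q_n\}$ is connected.
\end{theorem}

We measure time by the average step size and errors by the running maximum:
\[
 \bg_n=\frac1d\sum_{i}\gamma_n(i)>0,\qquad t_n=\sum_{k<n}\bg_k,\qquad
 m_n=1+\max_{k\le n}\|Q_k\|.
\]
A pair of indices $l\le n$ is a \emph{$T$-window} if $t_n-t_l\le T$. A limit
\emph{on $T$-windows} is taken as $l\to\infty$, uniformly over such $n$. Implied
constants may depend on $T$ and on the sample path.

The first lemma says that all components advance at the same speed.

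\begin{lemma}\label{lem:clock}
Almost surely, $\bg_n\to0$, $t_n\to\infty$, and for all $T>0$ and $i\in\cI$,
\[
 \sum_{k=l}^{n-1}\big(\gamma_k(i)-\bg_k\big)\to0\qquad\text{on $T$-windows}.
\]
\end{lemma}

\begin{proof}
Fix a path on which Assumption~\ref{as:async} holds for all
$x\in\{1,\frac12,\frac13,\dots\}$. Put
\[
 \tau_n=\sum_{k<n}\alpha_k,\qquad
 t_n(i)=\sum_{k<n}\gamma_k(i)=\sum_{k=1}^{\nu_{n-1}(i)}\alpha_k.
\]
For large $n$ we have
$\lfloor\Delta n/2\rfloor\le\nu_{n-1}(i)\le\nu_n(i)\le n+1$. Since
$Y_n\ne\varnothing$, Assumption~\ref{as:step} gives a constant $C_1$ such that
\begin{equation}\label{eq:compare}
 \gamma_n(i)\le C_1\alpha_n\ \text{ and }\ \bg_n\ge\alpha_{n+1}/d
 \ \text{ for large }n,\qquad\quad t_n(i)/\tau_n\to1.
\end{equation}
In particular, $\bg_n\to0$ and $t_n\to\infty$.

Fix one of the above $x$, and cut the indices into blocks at $n_0=0$,
$n_{k+1}=N(n_k,x)$. Since $\alpha_n\to0$, we have
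$\tau_{n_{k+1}}-\tau_{n_k}\to x$. Also,
\[
 b_k(i):=\sum_{m=\nu_{n_k}(i)}^{\nu_{n_{k+1}}(i)}\alpha_m
 =t_{n_{k+1}}(i)-t_{n_k}(i)+o(1),
\]
the error being at most the two end terms of the sum. By \eqref{eq:compare},
\[
 \limsup_k b_k(i)\le C_1x,\qquad\quad
 \frac1k\sum_{m<k}b_m(i)=\frac{t_{n_k}(i)}{k}+o(1)\to x.
\]
By Assumption~\ref{as:async}(ii), $b_k(i)/b_k(j)$ has a limit. The two positive
sequences have the same Ces\`aro limit $x>0$, so the limit of their ratio is $1$.
As they are bounded, $b_k(i)-b_k(j)\to0$.

Thus $\psi_n=t_n(i)-t_n(j)$ changes by $o(1)$ across a whole block, and by at
most $C_1x+o(1)$ across part of one. For a $T$-window with $l$ large,
\eqref{eq:compare} gives $\tau_n-\tau_l\le\alpha_l+dT$. So the window consists of
a bounded number of whole blocks and at most two partial ones, and
$|\psi_n-\psi_l|\le2C_1x+o(1)$. Since $x$ can be arbitrarily small,
$\psi_n-\psi_l\to0$ on $T$-windows. Now average over $j$.
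\end{proof}

The second lemma removes the noise and the asynchrony.

\begin{lemma}\label{lem:window}
Almost surely, for all $T>0$,
\begin{equation}\label{eq:window}
 Q_n-Q_l=\sum_{k=l}^{n-1}\bg_k\,h(Q_k)+o(m_n)\qquad\text{on $T$-windows}.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\xi_k=\Gamma_kM_{k+1}/m_k$ are martingale differences, and
$\E[\xi_k(i)^2\mid\cF_k]\le K'\gamma_k(i)^2$ for a constant $K'$. Each component
uses each $\alpha_k$ at most once, so $\sum_k\gamma_k(i)^2\le\sum_k\alpha_k^2$.
Hence the partial sums of $\sum_k\xi_k$ are bounded in $L^2$ and converge a.s.
Fix a path on which this convergence, Assumption~\ref{as:noise}(ii), and
Lemma~\ref{lem:clock} hold.

If the nondecreasing sequence $m_n$ is bounded, then $\sum_km_k\xi_k$ converges
by Abel's test, and we put $W_n=-\sum_{k\ge n}m_k\xi_k$. Otherwise we put
$W_n=\sum_{k<n}m_k\xi_k$, which is $o(m_n)$ by Kronecker's lemma. In both cases
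$W_n=o(m_n)$ and $W_{n+1}-W_n=\Gamma_nM_{n+1}$. Therefore $X_n=Q_n-W_n$ satisfies
\[
 X_{k+1}-X_k=\Gamma_k\big(h(X_k)+o(m_k)\big),\qquad h(X_k)=O(m_k).
\]
Since $\gamma_k(i)\le d\bg_k$, it follows that on $T$-windows
\[
 X_n-X_l=\sum_{k=l}^{n-1}\Gamma_kh(X_k)+o(m_n),\qquad
 \sum_{k=l}^{n-1}\|h(X_{k+1})-h(X_k)\|=O(m_n).
\]
By Lemma~\ref{lem:clock}, the matrices $B_k=\sum_{j=l}^{k-1}(\Gamma_j-\bg_jI)$,
$l\le k\le n$, tend to zero uniformly. Summation by parts gives
\[
 \sum_{k=l}^{n-1}(\Gamma_k-\bg_kI)\,h(X_k)
 =B_nh(X_n)-\sum_{k=l}^{n-1}B_{k+1}\big(h(X_{k+1})-h(X_k)\big)=o(m_n).
\]
This proves \eqref{eq:window} with $X$ in place of $Q$. Replacing $X$ by $Q$
changes each side by $o(m_n)$.
\end{proof}

The third lemma is the main step. It is the first relation in \eqref{eq:plan}.

\begin{lemma}\label{lem:residual}
Almost surely, $\|h(Q_n)\|=o(m_n)$.
\end{lemma}

\begin{proof}
Fix a path on which Lemmas~\ref{lem:clock} and~\ref{lem:window} hold. Let
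$y(t)=Q_n$ and $m(t)=m_n$ for $t\in[t_n,t_{n+1})$, and let $y(t)=Q_0$ for $t<0$.
For some constant $C_2$ and all $t,w\ge0$,
\[
 \|y(t-w)\|\le m(t),\qquad \|h(y(t-w))\|\le C_2\,m(t).
\]
For $t,\sigma\ge0$, define $e(t,\sigma)$ by
\begin{equation}\label{eq:e}
 y(t)=y(t-\sigma)+\int_0^\sigma h(y(t-w))\,dw+e(t,\sigma).
\end{equation}
Then $\|e(t,\sigma)\|\le(2+C_2\sigma)m(t)$. Moreover, $e(t,\sigma)=o(m(t))$ as
$t\to\infty$ for each fixed $\sigma$. Indeed, if $t-\sigma\in[t_l,t_{l+1})$ and
$t\in[t_n,t_{n+1})$, then $(l,n)$ is eventually a $(\sigma+1)$-window, and the
integral differs from the sum in \eqref{eq:window} by at most
$C_2(\bg_l+\bg_n)m_n$.

Let $D=\limsup_{t\to\infty}\|h(y(t))\|/m(t)\le C_2$. For each fixed $\sigma$,
\begin{equation}\label{eq:two}
 \limsup_{t\to\infty}\frac{\|y(t)-y(t-\sigma)\|}{m(t)}\le\min\{D\sigma,\,2\}.
\end{equation}
The bound $D\sigma$ comes from \eqref{eq:e} and the monotonicity of $m$, and the
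bound $2$ from the triangle inequality.

Now average \eqref{eq:e} against the exponential distribution
$\mu(d\sigma)=\theta^{-1}\exp(-\sigma/\theta)\,d\sigma$ on $[0,\infty)$. For
bounded measurable $\phi$, Fubini's theorem gives
$\int\big(\int_0^\sigma\phi(w)\,dw\big)\mu(d\sigma)=\theta\int\phi\,d\mu$. Hence
\[
 y(t)=\int\big[F(y(t-\sigma))+e(t,\sigma)\big]\,\mu(d\sigma).
\]
Subtract this from $F(y(t))=y(t)+\theta h(y(t))$. Since $F$ is nonexpansive,
\[
 \theta\|h(y(t))\|\le
 \int\big[\|y(t)-y(t-\sigma)\|+\|e(t,\sigma)\|\big]\,\mu(d\sigma).
\]
After division by $m(t)$, the integrand is at most $4+C_2\sigma$, which is
$\mu$-integrable. Fatou's lemma for upper limits and \eqref{eq:two} therefore
give
\[
 \theta D\le\int\min\{D\sigma,2\}\,\mu(d\sigma).
\]
If $D>0$, the right side is strictly less than
$\int D\sigma\,\mu(d\sigma)=\theta D$. So $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
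By Lemma~\ref{lem:residual} and Assumption~\ref{as:h}(ii), there is a.s.\ a
finite $C_3$ with $\|Q_k\|\le C_3+m_k/2$ for all $k$. Maximizing over $k\le n$
gives $m_n\le1+C_3+m_n/2$. So $m_n$ is bounded, and Lemma~\ref{lem:residual} says
that $h(Q_n)\to\zero$.

Taking $n=l+1$ in \eqref{eq:window} shows that $Q_{l+1}-Q_l\to\zero$. Suppose the
set of limit points were the union of two nonempty compact sets at distance
$3\delta>0$. Eventually every iterate is within $\delta$ of one of them, and
every step is shorter than $\delta$. The iterates then stay near one set, so the
other contains no limit point, a contradiction.
\end{proof}

\begin{remark}\label{rem:credit2}
(a) That the limits in Assumption~\ref{as:async}(ii) must equal $1$ was found by
\citet{Bor98,Bor00}, using L'H\^opital's rule. Our Ces\`aro argument is a
discrete form of his. Lemma~\ref{lem:clock} and the time scale $t_n$ correspond
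to Section~2.2 of \citet{YWS23}, where the conclusion is obtained through weak
compactness in a function space.

(b) Dividing by a nondecreasing bound on the iterates is a device used by
\citet{Tsi94}. Running maxima also appear in the ODE-based stability proofs of
\citet{LaB17} and \citet{MCLZ26}. Subtracting accumulated noise and summing by
parts are standard in SA; for the former, compare \citet[Section 2.1]{BrC24}.

(c) Lemma~\ref{lem:residual} is a relative of the asymptotic regularity theorem
of \citet{Ish76}. Writing an iterate as an average of earlier images under $F$ is
also the starting point of the quantitative bounds of \citet{CSV14} and
\citet{BCP19}. Because we need only an upper limit, the bound \eqref{eq:two}
takes the place of their recursive estimates.
\end{remark}

\subsection{Specialization to RVI Q-Learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Algorithm \eqref{eq:alg} is \eqref{eq:sa} with $h$ given by \eqref{eq:h},
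$\epsilon_{n+1}=\zero$, and
\[
 M_{n+1}(s,a)=R^{sa}_{n+1}-r(s,a)+\max_{a'}Q_n(S^{sa}_{n+1},a')-g(Q_n)(s,a)
\]
for $(s,a)\in Y_n$, the other components being zero. This entry has conditional
mean zero and absolute value at most $|R^{sa}_{n+1}-r(s,a)|+2\|Q_n\|_\infty$. By
induction, $Q_n$ and $M_{n+1}$ are square-integrable. So
Assumption~\ref{as:noise} holds, in any norm. Assumption~\ref{as:h} holds by
Lemmas~\ref{lem:norm} and~\ref{lem:growth}.

By Theorem~\ref{thm:abstract}, $\{Q_n\}$ is a.s.\ bounded. It therefore converges
to its set $\Lambda$ of limit points, which is nonempty and compact. By the same
theorem, $\Lambda$ is connected and $h=\zero$ on $\Lambda$. Thus $(f(q),q)$
solves \eqref{eq:oe} for each $q\in\Lambda$, and Lemma~\ref{lem:verify} gives
$f(q)=r_*$. Hence $\Lambda\subset\cQ_\infty$ and $f(Q_n)\to r_*$.
\end{proof}

\begin{remark}[the abstract RVI algorithm]\label{rem:options}
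The same proof gives Theorem~6.2 of \citet{WYS24}, of which their inter-option
and intra-option algorithms are instances. That theorem concerns \eqref{eq:sa}
and \eqref{eq:h} under Assumptions~\ref{as:f}--\ref{as:async}
and~\ref{as:noise}, with any $r\in\R^d$ and any $g$ satisfying \eqref{eq:g}. It
assumes that (a) equation \eqref{eq:oe} has solutions, all with the same value
$\bar r=r_\#$, and (b) $g(q)-q=b\one$ only if $b=0$ and $q$ is a constant vector.
Lemma~\ref{lem:norm} used only \eqref{eq:g} and Assumption~\ref{as:f}, and
Lemma~\ref{lem:growth} used the MDP only to prove (b). So
Theorem~\ref{thm:abstract} applies. By (a), the iterates converge a.s.\ to a
compact connected set of solutions $q$ with $f(q)=r_\#$, and $f(Q_n)\to r_\#$.
\end{remark}

\section{Conclusions and Discussion}\label{sec:conclusion}

We have proved the convergence of asynchronous RVI Q-learning in weakly
communicating MDPs under the original assumptions. The norm of
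Lemma~\ref{lem:norm} removes the need for an auxiliary system driven by the true
reward rate. Lemma~\ref{lem:residual} then does the work of both the
Borkar--Meyn boundedness argument and the stability analysis of the ODEs.

The argument relies on nonexpansiveness, so it does not replace the SA theory of
\citet{YWS24} for general functions $h$. Like the theorem it proves, it gives
convergence to a set and no rate. Convergence to a single point is known under
further conditions on the step sizes and the update schedule \citep{YWS24,YWS25}.
It would be of interest to see whether a quantitative form of
Lemma~\ref{lem:residual} can weaken those conditions.

\end{document}
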